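\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\ct}[1]{[\citeauthor{#1} (\citeyear{#1}), \citenum{#1}]}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{Fare Game by a Shorter Route: Existence and Uniqueness\\ in Mean Field Ticket Pricing with Linear Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the mean field game of ticket pricing of Ayd{\i}n, Parmaks{\i}z and Sircar, in which sellers with bounded inventories face a linear sales intensity over a finite horizon. Their main theorems give existence and uniqueness for the Hamilton-Jacobi-Bellman and Kolmogorov system of the game when the competition parameter $\epsilon$ is small. We give a short proof that works for every $\epsilon\ge0$. As in their work, uniqueness is among solutions whose inventory distribution is a probability vector at all times. For existence, we differentiate the market clearing condition in time, and one elementary differential inequality then keeps all sales intensities in $(0,\frac12]$. This replaces the analysis of the monopoly and the perturbation estimates around it. Uniqueness follows from a discrete form of an identity of Graber and Mouzouni.
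\end{abstract}

\section{Introduction}

A ticket is worthless once the flight has left, so its seller must weigh a sale today against the chance of a better one later. In the classical model of \ct{GallegoVanRyzin1994}, a monopolist does this by using the price to control the intensity of a counting process of sales. Time-dependent demand is treated in \ct{ZhaoZheng2000}. In both models the marginal value of a ticket falls as inventory grows, a property that we re-derive in our setting.

A competitive version with a continuum of sellers was introduced in \ct{AydinParmaksizSircar2025}. For linear demand, equilibrium is described by a coupled system of Hamilton-Jacobi-Bellman (HJB) and Kolmogorov equations, and that paper proves existence and uniqueness when the competition parameter $\epsilon$ is small. Its existence proof solves the monopoly case by an induction over Riccati equations, expands around that solution, and estimates two families of integral operators in order to apply Schauder's theorem. Its uniqueness proof absorbs the interaction terms of an energy identity by taking $\epsilon$ small. The authors report numerical evidence that their bounds on $\epsilon$ are not needed.

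Overselling and cancellations were added in \ct{ChenNakano2026}, where an equilibrium is shown to exist for all $\epsilon\ge0$ under a price cap and a tie-breaking rule. Uniqueness of the equilibrium is not claimed there, and the intensities are truncated at zero. The system of \ct{AydinParmaksizSircar2025} has no such truncation, so the main task in solving it is to control the sign of the intensities.

Two ideas that we use come from games with a continuous state. For the Bertrand and Cournot games of \ct{ChanSircar2015}, uniqueness was proved for small $\epsilon$ in \ct{GraberBensoussan2015}. The restriction was removed in \ct{GraberMouzouni2017}, by writing the coupling in terms of aggregate sales and applying the monotonicity method of \ct{LasryLions2007}. Our uniqueness proof is their argument with sums in place of integrals. In a price formation game, \ct{GomesSaude2018} differentiate the balance of supply and demand in time, and apply Schauder's theorem using the resulting equation for the price. We borrow this device for existence.

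Our contribution is to solve the differentiated condition backward in time, together with the HJB equations, for a frozen inventory distribution. This backward system preserves a simple inequality: no further ticket raises a seller's sales intensity by as much as the first ticket does. Positivity and boundedness of the intensities follow for every $\epsilon\ge0$, and the fixed point argument needs nothing more.

Section \ref{sec:model} recalls the model and states the results, and Section \ref{sec:conc} concludes. The proofs are in Appendices \ref{app:prop} and \ref{app:thms}. They use only the basic theory of ordinary differential equations and the theorems of Arzel\`a-Ascoli and Schauder.

\section{The Ticket Pricing Mean Field Game}\label{sec:model}

We follow the model and notation of \ct{AydinParmaksizSircar2025}. Fix a maximal inventory $K\ge1$, a horizon $T>0$, an interest rate $r\ge0$ and a competition parameter $\epsilon\ge0$. Let $\cK=\{1,\dots,K\}$, and let $\cP$ be the set of probability vectors on $\{0,\dots,K\}$. All sums run over $k\in\cK$, primes denote time derivatives, and $\Delta f_k=f_k-f_{k-1}$.

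\subsection{Model Dynamics}

The fraction of sellers who hold $k$ tickets at time $t$ is $m_k(t)$, where $m(t)\in\cP$ and $m(0)=M$ is given. The fraction still active is $\eta=\sum m_k=1-m_0$. An active seller who quotes the price $p$ sells a ticket at rate $\lambda(p,\bar p,m)$, where $\bar p$ is the mean price among active sellers. The value $V_k(t)$ of holding $k$ tickets satisfies $V_0\equiv0$ and
\begin{equation}\label{eq:sup}
V_k'-rV_k+\sup_{p\ge0}\big\{\lambda(p,\bar p,m)(p-\Delta V_k)\big\}=0,\qquad V_k(T)=0,\qquad k\in\cK.
\end{equation}
In equilibrium, the maximizers $p_k^*$ satisfy $\bar p=\eta^{-1}\sum m_kp_k^*$, and sellers move from level $k$ to level $k-1$ at rate $\lambda_k=\lambda(p_k^*,\bar p,m)$.

\subsection{Linear Intensity Model}

The intensity function is
\begin{equation}\label{eq:demand}
\lambda(p,\bar p,m)=\Big(\frac{1+\epsilon\eta\bar p}{1+\epsilon\eta}-p\Big)^+.
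\end{equation}
Dropping the positive part and eliminating $\bar p$ leads to system (2.6) of \ct{AydinParmaksizSircar2025}, which is the subject of their theorems and of ours:
\begin{align}
V_k'&=rV_k-\lambda_k^2, & V_k(T)&=0, & &k\in\cK,\label{eq:hjb}\\
m_k'&=\lambda_{k+1}m_{k+1}-\lambda_km_k, & m_k(0)&=M_k, & &0\le k\le K.\label{eq:kol}
\end{align}
Here $\lambda_0=0$ and $\lambda_{K+1}m_{K+1}=0$ by convention, and
\begin{align}
\lambda_k&=\tfrac12(b-\Delta V_k),\qquad k\in\cK,\label{eq:lam}\\
b&=1+\epsilon\phi_\epsilon,\qquad \phi_\epsilon=\frac{\sum m_k\Delta V_k-\eta}{2+\epsilon\eta}.\label{eq:b}
\end{align}
A \emph{solution} is a pair $(V,m)$ of $C^1$ functions on $[0,T]$, with $m(t)\in\cP$ for all $t$, that satisfies \eqref{eq:hjb}--\eqref{eq:b}.

The quantity $b$ is the choke price, at which demand vanishes. Let $Q=\sum\lambda_km_k$ be the aggregate sales rate. Whenever \eqref{eq:lam} holds,
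\[
2(b+\epsilon Q-1)=(2+\epsilon\eta)b-\epsilon\sum m_k\Delta V_k-2=(2+\epsilon\eta)(b-1-\epsilon\phi_\epsilon).
\]
So \eqref{eq:b} is equivalent to the market clearing condition
\begin{equation}\label{eq:clear}
b+\epsilon Q=1,
\end{equation}
which is the familiar Cournot form of a linear Bertrand game (\ct{ChanSircar2015}, \ct{GraberMouzouni2017}).

\subsection{Main Results}

To construct a solution, we replace \eqref{eq:clear} by the terminal value problem
\begin{equation}\label{eq:bode}
b'=\frac{\epsilon}{2+\epsilon\eta}\sum m_k\big(r\Delta V_k+(\Delta\lambda_k)^2\big),\qquad b(T)=\frac{2}{2+\epsilon\eta(T)}.
\end{equation}
Appendix \ref{app:exist} shows that this is \eqref{eq:clear} differentiated in time. Its advantage is that it gives positive intensities for any flow $m$, in equilibrium or not.

\begin{prop}\label{prop:back}
Let $m:[0,T]\to\cP$ be continuous. Then \eqref{eq:hjb} and \eqref{eq:bode}, with $\lambda$ given by \eqref{eq:lam}, have a unique solution $(V,b)$ on $[0,T]$, and it satisfies
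\begin{equation}\label{eq:bounds}
0<\lambda_1\le\lambda_2\le\dots\le\lambda_K\le\frac b2\le\frac12.
\end{equation}
\end{prop}

We prove this in Appendix \ref{app:prop}, and the following two theorems in Appendix \ref{app:thms}.

\begin{thm}\label{thm:exist}
For all $K\ge1$, $T>0$, $r\ge0$, $\epsilon\ge0$ and $M\in\cP$, the system \eqref{eq:hjb}--\eqref{eq:b} has a solution that satisfies \eqref{eq:bounds} on $[0,T]$.
\end{thm}

\begin{thm}\label{thm:unique}
For the same parameters, the system \eqref{eq:hjb}--\eqref{eq:b} has exactly one solution $(V,m)$ with $m(t)\in\cP$ for all $t$.
\end{thm}

\begin{rem}
These results contain Theorems 2.2 and 2.3 of \ct{AydinParmaksizSircar2025}, which assume $r>0$ and, respectively,
\[
\epsilon<\frac{\min\{1+KT,\sqrt r\}}{K^2T\,2^{K+8}}\qquad\text{and}\qquad\epsilon<\frac2{K-1}.
\]
The class of solutions is the same: $m(t)$ is a distribution in their model, and their uniqueness proof also uses its nonnegativity. Their numerical example, with $K=100$ and $\epsilon=0.4$, lies outside both ranges and is covered here.
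\end{rem}

\begin{rem}
The bounds \eqref{eq:bounds} show that our solution also satisfies \eqref{eq:sup}--\eqref{eq:demand}, with the positive part in place. Assume $M_0<1$. Then $\eta$ stays positive, because $\eta'=-\lambda_1m_1\ge-\eta/2$. The prices $p_k^*=b-\lambda_k>0$ have mean $\bar p=b-Q/\eta$, so \eqref{eq:clear} turns \eqref{eq:demand} into $(b-p)^+$. Since $0\le\Delta V_k<b$, the function $(b-p)^+(p-\Delta V_k)$ has its unique maximum at $p_k^*$, where it equals $\lambda_k^2$.
\end{rem}

\section{Conclusion}\label{sec:conc}

With linear demand, the HJB-Kolmogorov system of the ticket pricing game has a unique solution at every level of competition, and in this solution every active seller sells at a positive rate at all times. The proof treats the monopoly and the competitive market alike, and involves no expansion in $\epsilon$. It does use the quadratic Hamiltonian and the zero terminal value. Terminal penalties for overselling can make intensities vanish \ct{ChenNakano2026}, and it would be interesting to know which other terminal values and demand curves admit bounds like \eqref{eq:bounds}.

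\appendix

\section{Proof of Proposition \ref{prop:back}}\label{app:prop}

We use Gr\"onwall's inequality in the following form, for continuous $g$:
\begin{equation}\label{eq:gron}
f'\le gf\ \text{ on }[t,T]\qquad\Longrightarrow\qquad f(t)\ge f(T)\,e^{-\int_t^Tg}.
\end{equation}
Define
\[
y_1=\lambda_1,\qquad y_k=\lambda_1-\Delta\lambda_k\quad(2\le k\le K).
\]
These are linear functions of $(V,b)$, so the set $U\subset\mathbb R^{K+1}$ on which they are all positive is open. At time $T$ we have $y_k=\lambda_k=b/2>0$ for every $k\in\cK$.

The right-hand sides of \eqref{eq:hjb} and \eqref{eq:bode} are continuous in $t$ and polynomial in $(V,b)$. By the Picard-Lindel\"of theorem, solutions are unique, and there is a maximal interval $I\subset[0,T]$ containing $T$ on which the solution exists and lies in $U$. If the solution stays in a compact subset of $U$, then $I=[0,T]$. We now verify this, working on $I$.

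\subsection{Ordering the intensities}

From \eqref{eq:hjb} we get $(\Delta V_k)'=r\Delta V_k-(\lambda_k^2-\lambda_{k-1}^2)$ for $k\in\cK$. With \eqref{eq:lam}, this gives
\begin{align}
2\lambda_k'&=b'-r\Delta V_k+\lambda_k^2-\lambda_{k-1}^2, & &k\in\cK,\label{eq:dlam}\\
2(\Delta\lambda_k)'&=2r\Delta\lambda_k+\lambda_k^2-2\lambda_{k-1}^2+\lambda_{k-2}^2, & &2\le k\le K.\label{eq:ddlam}
\end{align}
On $I$ we have $0=\lambda_0<\lambda_1$. Let $k\ge2$, and suppose inductively that $0\le\lambda_{k-2}\le\lambda_{k-1}$ on $I$. Then \eqref{eq:ddlam} gives
\[
2(\Delta\lambda_k)'\le(2r+\lambda_k+\lambda_{k-1})\Delta\lambda_k,
\]
and since $\Delta\lambda_k(T)=0$, \eqref{eq:gron} yields $\Delta\lambda_k\ge0$. Thus $\lambda_k$ is nondecreasing in $k$.

It follows that $(\Delta V_k)'\le r\Delta V_k$, so $\Delta V_k\ge0$ by \eqref{eq:gron}; that is, $\lambda_k\le b/2$. Now \eqref{eq:bode} gives $b'\ge0$, so $b\le b(T)\le1$. This proves \eqref{eq:bounds} on $I$. In particular $0\le\Delta V_k\le b\le1$, so $(V,b)$ is bounded.

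\subsection{Keeping the intensities positive}

We claim that $y_k'\le(r+1)y_k$ on $I$ for all $k\in\cK$.

On $I$ we have $0\le\Delta\lambda_k\le\lambda_1$ and $0\le\Delta V_k\le b$ for all $k\in\cK$. The weights $\epsilon m_k/(2+\epsilon\eta)$ in \eqref{eq:bode} are nonnegative and have sum less than $1$, however large $\epsilon$ is. Hence $b'\le rb+\lambda_1^2$. Inserting this in \eqref{eq:dlam} with $k=1$, and using $b-\Delta V_1=2\lambda_1$, we obtain
\begin{equation}\label{eq:lam1}
\lambda_1'\le r\lambda_1+\lambda_1^2.
\end{equation}
As $0<\lambda_1\le\frac12$, this proves the claim for $k=1$.

For $k\ge2$, we have $\lambda_k=(\lambda_{k-1}+\lambda_1)-y_k$ with $\lambda_{k-1}+\lambda_1\le1$, and also $\lambda_{k-2}\ge\lambda_{k-1}-\lambda_1\ge0$. Squaring and adding,
\[
\lambda_k^2+\lambda_{k-2}^2\ge(\lambda_{k-1}+\lambda_1)^2-2y_k+(\lambda_{k-1}-\lambda_1)^2=2\lambda_{k-1}^2+2\lambda_1^2-2y_k.
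\]
So \eqref{eq:ddlam} gives $(\Delta\lambda_k)'\ge r\Delta\lambda_k+\lambda_1^2-y_k$. Subtracting this from \eqref{eq:lam1} proves the claim.

By \eqref{eq:gron}, $y_k\ge e^{-(r+1)T}b(T)/2>0$ on $I$ for all $k\in\cK$. The solution is bounded, so it stays in a compact subset of $U$. Therefore $I=[0,T]$. \qed

\section{Proofs of Existence and Uniqueness}\label{app:thms}

Both proofs use summation by parts: if $m$ satisfies \eqref{eq:kol} and $f_0=0$, then
\begin{equation}\label{eq:parts}
\sum f_k\,m_k'=-\sum\lambda_km_k\,\Delta f_k.
\end{equation}

\subsection{Proof of Theorem \ref{thm:exist}}\label{app:exist}

\subsubsection{Finding a fixed point}

Schauder's theorem states that a continuous map of a nonempty compact convex subset of a Banach space into itself has a fixed point (Theorem 11.1 in \ct{GilbargTrudinger2001}). Let $X$ be the set of paths $m:[0,T]\to\cP$ whose components are $\frac12$-Lipschitz. It is nonempty and convex, and it is compact in the uniform norm by the Arzel\`a-Ascoli theorem.

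For $m\in X$, take the intensities $\lambda$ from Proposition \ref{prop:back}, and let $\mu=\Gamma(m)$ solve the linear system \eqref{eq:kol} with these intensities and $\mu(0)=M$. The total mass of $\mu$ is constant. By downward induction from $k=K$, we have $\mu_k'\ge-\lambda_k\mu_k$ and hence $\mu_k\ge0$. So $\mu(t)\in\cP$, and each $\mu_k'$ is a difference of two numbers in $[0,\frac12]$. Thus $\Gamma$ maps $X$ into $X$.

By \eqref{eq:bounds}, the triple $(V,b,m)$ always lies in the compact convex set $[0,K]^K\times[0,1]\times\cP$. On this set, the right-hand sides and terminal values in \eqref{eq:hjb} and \eqref{eq:bode} are Lipschitz. Gr\"onwall's inequality therefore shows that $m\mapsto\lambda$ is continuous in the uniform norm, and likewise that $\lambda\mapsto\mu$ is. So $\Gamma$ has a fixed point $m$. Together with the corresponding $(V,b)$, it satisfies \eqref{eq:hjb}--\eqref{eq:lam}, \eqref{eq:bode} and \eqref{eq:bounds}.

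\subsubsection{Recovering the market clearing condition}

It remains to check \eqref{eq:clear}. By \eqref{eq:parts}, \eqref{eq:dlam} and the identity $\lambda_k^2-\lambda_{k-1}^2-2\lambda_k\Delta\lambda_k=-(\Delta\lambda_k)^2$,
\[
2Q'=\sum m_k\big(2\lambda_k'-2\lambda_k\Delta\lambda_k\big)=\eta b'-\sum m_k\big(r\Delta V_k+(\Delta\lambda_k)^2\big).
\]
Multiplying by $\epsilon$ and using \eqref{eq:bode}, we get $2\epsilon Q'=\epsilon\eta b'-(2+\epsilon\eta)b'=-2b'$. Hence $b+\epsilon Q$ is constant. At time $T$ we have $Q=\eta b/2$, so the constant is $b(T)(2+\epsilon\eta(T))/2=1$. \qed

\subsection{Proof of Theorem \ref{thm:unique}}

Existence is given by Theorem \ref{thm:exist}. For uniqueness we adapt the proof of Theorems 2.5 and 2.6 in \ct{GraberMouzouni2017}.

Let $(V,m)$ and $(\tilde V,\tilde m)$ be solutions, and write $\delta L=L-\tilde L$ for any quantity $L$. The function $E=\sum\delta V_k\,\delta m_k$ vanishes at $t=0$ and at $t=T$. By \eqref{eq:lam} and \eqref{eq:clear}, we have $\delta(\Delta V_k)=-\epsilon\,\delta Q-2\,\delta\lambda_k$. Hence \eqref{eq:hjb} and \eqref{eq:parts} give
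\begin{align*}
E'-rE&=-\sum\delta(\lambda_k^2)\,\delta m_k-\sum\delta(\Delta V_k)\,\delta(\lambda_km_k)\\
&=\epsilon(\delta Q)^2+\sum\delta\lambda_k\Big(2\,\delta(\lambda_km_k)-(\lambda_k+\tilde\lambda_k)\,\delta m_k\Big)\\
&=\epsilon(\delta Q)^2+\sum(m_k+\tilde m_k)(\delta\lambda_k)^2.
\end{align*}
Every term in the last line is nonnegative. So $e^{-rt}E$ is nondecreasing, and since it vanishes at both ends, $E\equiv0$. It follows that $\epsilon(\delta Q)^2\equiv0$, and so $b=\tilde b$ by \eqref{eq:clear}.

Now $V$ and $\tilde V$ solve the same terminal value problem \eqref{eq:hjb}, \eqref{eq:lam}, whose right-hand side is locally Lipschitz in $V$. Thus $V=\tilde V$ and $\lambda=\tilde\lambda$. Finally, $m$ and $\tilde m$ solve the same linear initial value problem \eqref{eq:kol}, so $m=\tilde m$. \qed

\end{document}
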